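# Dimension-free Reinforcement Learning by Finite Differences for smooth deterministic problems with Brownian control prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that, for smooth deterministic control problems, the combinatorial explosion of Reinforcement Learning does not survive a small random perturbation of the reinforcement. We consider finitely many controls, a given initial state, no state constraints, and unknown bounded Lipschitz data whose state derivatives are Lipschitz. An independent Brownian path of amplitude $\sigma$ is added to the running reinforcement of each control. For a finite horizon, with high probability, a direct algorithm finds the value of the perturbed problem within $\varepsilon$, and a globally $\varepsilon$-optimal control, from $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ trajectories. The constant is exponential in a power of $1/\sigma$ and does not depend on the state dimension. For an infinite horizon, $\varepsilon^{-1-o(1)}$ trajectories suffice if the discount rate exceeds twice the Lipschitz constant of the dynamics. No convexity, controllability or nondegeneracy is assumed. Lower bounds show that the perturbation, smoothness beyond Lipschitz continuity, and a constant exponential in some power of $1/\sigma$ are all needed.

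## 1 INTRODUCTION

This paper studies the cost of Reinforcement Learning (RL) for a deterministic system in continuous time whose state has a large dimension $n$. Munos [12] treats such systems with Finite Differences measured along trajectories. He identifies the combinatorial explosion as the obstacle to his method and suggests local refinement as a remedy. In the worst case there is no remedy: even for smooth data, accuracy $\varepsilon$ can require of order $\varepsilon^{-n/2}$ trajectories.

We prove that the worst case is unstable, in the sense of smoothed analysis [15]. Take any smooth finite-horizon problem with finitely many controls, and add a small Brownian *price* to each control. Then Finite Differences and local refinement solve the perturbed problem globally, at a given initial state, with $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ trajectories and with high probability. **Neither the exponent nor the constant depends on $n$.** The learner observes only the total reinforcement of each trajectory.

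Earlier methods for reducing the explosion have one of three limitations.

- *They need structure.* Darbon and Osher [7] treat state-independent Hamiltonians. Akian, Gaubert and Liu [1] obtain $O(C^n/\varepsilon)$ operations by local refinement, in an oracle model, when the value functions are strongly concave and semiconvex.
- *Their general bounds are superpolynomial in $1/\varepsilon$.* This is the case for tree search with a vanishing time step [2, 11], and for the branch-and-lift method of Houska and Chachuat [10], which is the closest to ours in spirit.
- *Their exponent grows with $n$.* This is the case for adaptive discretization in RL [14].

To our knowledge, no polynomial bound independent of $n$ was known for global optimality in a randomly perturbed nonlinear control problem.

The proof uses the Brownian path twice. First, the path spends little time near any Lipschitz curve. Consequently, once finitely many time averages of the control are penalized, the problem has no false optimum. Second, the path tilts these averages at random. Consequently, local refinement in the space of averages keeps a bounded number of cells at each level.

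*Section 2* gives the control problem. *Section 3* specifies what the learner observes and expands the reinforcement functional. *Section 4* reduces the problem to finitely many variables. *Section 5* gives the algorithm and the main result, Theorem 4. *Section 6* proves the lower bounds.

## 2 OPTIMAL CONTROL PROBLEMS WITH RANDOM PRICES

The state $x(t)\in\mathbb R^n$ follows

$$\frac{d}{dt}x(t)=f(t,x(t),u(t)),\qquad x(0)=x_0,$$

where $u(t)\in U=\{1,\dots,m\}$ and $m\ge2$. The horizon $T$ is a positive integer or $\infty$, and the discount factor is $\gamma=e^{-\lambda}\in(0,1]$. The reinforcement functional is

$$J(u)=\int_0^T\gamma^t\big[r(t,x(t),u(t))+a_{u(t)}(t)\big]dt+\gamma^TR(x(T)),$$

without the last term if $T=\infty$. The *prices* are

$$a_v(t)=\sigma B_v(t),$$

where $B_1,\dots,B_m$ are independent standard Brownian motions starting from $0$. They are drawn once, after $f,r,R,x_0$ have been fixed, so the resulting problem is deterministic. We write $J_0$ for the functional without prices.

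We make the following assumption, in Euclidean and operator norms.

**(H)** The function $f$ is $L$-Lipschitz in $x$. The functions $f,r$ are bounded by $M$ and are $M$-Lipschitz in $t$. The functions $r,R$ are $M$-Lipschitz in $x$. The derivatives $D_xf$, $D_xr$, $D_xR$ exist and are $M$-Lipschitz in $x$.

The **objective** is to approximate $V=\sup_uJ(u)$ within $\varepsilon$ and to find an *$\varepsilon$-optimal* control, meaning one with $J(u)\ge V-\varepsilon$.

The infinite horizon will be treated by truncation, so $T$ is finite unless stated otherwise. In Sections 3 to 5, the letters $C,K$ denote constants depending only on $L,M,\gamma,T$. *When $\lambda>2L$, they can be chosen independently of $T$.*

## 3 THE REINFORCEMENT LEARNING APPROACH BY VARIATIONS OF THE CONTROL

In an *episode*, the learner applies a piecewise constant control $u$ from $x_0$ and receives the number $J(u)$. It does not know $f,r,R,a$ or $n$.

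For the analysis we use *relaxed* controls, whose values are probability vectors $(u_v(t))_{v\in U}$. The dynamics and the running reinforcement are then averaged with these weights. Ordinary controls take their values at the vertices of the simplex.

Call $[j,j+1]$ the *window* $j$. Fix an integer $D\ge1$ and divide each window into $D$ equal *blocks*. In a formula involving a block $I$, the letter $j$ denotes its window. For $d:[0,T]\to\mathbb R^m$, set

$$d_I=\int_I|d(t)|_1\,dt,\qquad P_Id=\gamma^{-j/2}\int_I\gamma^td(t)\,dt\in\mathbb R^m .$$

Note that $|P_Id|^2\le\gamma^jd_I^2$.

**Lemma 1 (Expansion of the functional)** *There is $K\ge1$ with the following property. For each relaxed control $u$ there is $\varphi:[0,T]\to\mathbb R^m$, whose components are bounded by $K$ and $K$-Lipschitz, such that for every relaxed control $u+d$ and every $D$,*

$$\Big|J_0(u+d)-J_0(u)-\int_0^T\gamma^t\varphi\cdot d\,dt\Big|\le K\sum_I\big(\gamma^jd_I^2+mD^2|P_Id|^2\big).\tag{1}$$

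It is essential that the coefficient of $d_I^2$ does not grow with $D$.

*Proof.* Let $x,\tilde x$ be the trajectories of $u,u+d$. Put $\zeta=\tilde x-x$ and $\zeta_j=|\zeta(j)|$. With sums over the blocks of window $j$, define

$$q_j=\gamma^{-j/2}\sum_I|P_Id|_1,\qquad b_j=q_j+\frac1D\sum_Id_I,\qquad S_j=\sum_Id_I^2 .$$

On this window let $Y(t)=\int_j^t\gamma^{s-j}d(s)\,ds$. Then $|Y(t)|_1\le q_j+d_I$ for $t\in I$. Also $|Y(j+1)|_1\le q_j$ and $\int_j^{j+1}|Y|_1\le b_j$.

The derivative $\dot\zeta$ differs from $\sum_vd_vf(t,x,v)$ by at most $L|\zeta|$. The functions $s\mapsto\gamma^{j-s}f(s,x(s),v)$ are bounded by $C$ and $C$-Lipschitz on the window. Integration by parts gives

$$\Big|\int_j^t\sum_vd_vf(s,x(s),v)\,ds\Big|\le C\big(|Y(t)|_1+b_j\big).$$

By Gronwall's lemma,

$$|\zeta(t)|\le e^L\zeta_j+C(b_j+d_I)\quad(t\in I),\qquad \zeta_{j+1}\le e^L\zeta_j+Cb_j .$$

Since $\zeta_0=0$, Young's inequality for convolution with the sequence $(\sqrt\gamma\,e^L)^i$ yields

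$$\sum_{j\le T}\gamma^j\zeta_j^2\le C\sum_{j<T}\gamma^jb_j^2.\tag{2}$$

This sequence is summable when $\lambda>2L$, so in that case $C$ is independent of $T$.

Let $H_v(t,y)=r(t,y,v)+p(t)\cdot f(t,y,v)$, where the adjoint state $p$ solves

$$\dot p=\lambda p-\sum_vu_vD_xH_v(t,x(t)),\qquad p(T)=D_xR(x(T)).$$

Then $|p|,|\dot p|\le C$, uniformly in $T$ if $\lambda>L$. Hence $\varphi_v(t)=H_v(t,x(t))$ has the required bounds.

Integrating $\gamma^tp\cdot\dot\zeta$ by parts shows that the expression inside the absolute value in (1) equals

$$\begin{aligned}&\int_0^T\gamma^t\sum_v\Big(d_v\big[H_v(t,\tilde x)-H_v(t,x)\big]+u_v\big[H_v(t,\tilde x)-H_v(t,x)-D_xH_v(t,x)\zeta\big]\Big)dt\\&\qquad+\gamma^T\big[R(\tilde x(T))-R(x(T))-D_xR(x(T))\zeta(T)\big].\end{aligned}$$

Its absolute value is at most $C\int\gamma^t(|d|_1|\zeta|+|\zeta|^2)\,dt+C\gamma^T\zeta_T^2$. As $\sum_Id_I\le\sqrt{DS_j}$, window $j$ contributes at most $C\gamma^j(S_j+D\zeta_j^2+Db_j^2)$. By (2), the total is at most $C\sum_j\gamma^j(S_j+Db_j^2)$. Finally, Cauchy–Schwarz gives

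$$Db_j^2\le2mD^2\gamma^{-j}\sum_I|P_Id|^2+2S_j.\qquad\square$$

The lemma has two consequences.

*Relaxed controls can be evaluated by episodes.* Divide $[0,T]$ into intervals of length $h'$, with $1/h'$ an integer. On each interval let $\tilde u$ play the controls in turn, for the durations $\int u_v$. Apply (1) with $D=1/h'$ and $d=\tilde u-u$. Here $d$ has mean zero on each block, $d_I\le2h'$, and $|P_Id|\le Ch'^2$. Thus

$$|J(\tilde u)-J(u)|\le CmTh'+2T\max_{v,I}\ \operatorname{osc}_I(\gamma^ta_v).\tag{3}$$

In particular, relaxation does not change $V$.

*Maxima are attained.* If $d\to0$ weakly, the right side of (1) has upper limit at most $4KT/D$, for every $D$. So $J$ is weakly continuous on the weakly compact set of relaxed controls. We fix a maximizer $u^*$.

## 4 REDUCTION TO A FINITE NUMBER OF VARIABLES

### 4.1 Brownian prices produce few near-ties

For a continuous function $w$ on an interval $I$, define

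$$\Lambda(w;I,\kappa)=\sup_{\theta>0,\ \psi}\ \frac1\theta\,\big|\{t\in I:|w(t)-\psi(t)|\le\theta\}\big|,$$

where $\psi$ ranges over all $\kappa$-Lipschitz functions. We need this uniformity because the functions $\varphi$ that we shall meet depend on the whole Brownian path.

The next theorem is a version of a result of Bass and Burdzy [5]. We prove the form that we need.

**Theorem 1 (Time spent near Lipschitz curves)** *There is an absolute constant $c_0$ such that a standard Brownian motion $W$ satisfies, for all $y>0$,*

$$\mathbb P\big(\Lambda(W;[0,1],1)>y\big)\le2\cdot2^{-y/c_0}.$$

*Proof.* Let $\ell_I$ be the continuous occupation density of $W$ during $I$. We use the classical fact that the Hölder seminorm of $\ell_{[0,1]}$, of any order below $1/2$, has finite moments of all orders [4].

If $|I|=\tau$, the seminorm of order $2/5$ of $\ell_I$ has the law of $\tau^{3/10}$ times that of $\ell_{[0,1]}$. By the Borel–Cantelli lemma and the Hölder continuity of $W$, there is almost surely a finite $Q\ge1$ such that, for all dyadic intervals $I$, with $\tau=|I|$,

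$$|\ell_I(y)-\ell_I(y')|\le Q\tau^{1/4}|y-y'|^{2/5},\qquad\operatorname{osc}_IW\le Q\tau^{9/20}.$$

Let $t_I$ be the left endpoint of $I$, and put

$$\Sigma_k(\psi)=\sum_{|I|=2^{-k}}\ell_I(\psi(t_I)),\qquad\Sigma_k=\sup_{\psi\ 1\text{-Lipschitz}}\Sigma_k(\psi).$$

Then $\Sigma_0<\infty$. Let $\psi_k$ equal $\psi(t_I)$ on each dyadic interval $I$ of length $2^{-k}$. The occupation formula gives

$$|\{|W-\psi_k|\le\theta\}|=\int_{-\theta}^{\theta}\Sigma_k(\psi+y)\,dy\le2\theta\Sigma_k.\tag{4}$$

Let $\tau=2^{-k-1}$, and let $I'$ denote the parent of $I$. We have

$$\Sigma_{k+1}(\psi)-\Sigma_k(\psi)=\sum_{|I|=\tau}\big[\ell_I(\psi(t_I))-\ell_I(\psi(t_{I'}))\big].$$

Each term is at most $Q\tau^{13/20}$. It vanishes unless $W$ visits one of the two levels during $I$, and in that case $|W-\psi_k|\le2Q\tau^{9/20}$ throughout $I$. By (4), at most $4Q\tau^{-11/20}\Sigma_k$ terms are nonzero. Therefore

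$$\Sigma_{k+1}\le\big(1+4Q^2\tau^{1/10}\big)\Sigma_k,$$

and $\sup_k\Sigma_k<\infty$. Since $|\psi-\psi_k|\le2^{-k}$, letting $k\to\infty$ in (4) gives $\Lambda(W;[0,1],1)\le2\sup_k\Sigma_k<\infty$.

Choose $c_0$ so that this variable is at least $c_0$ with probability at most $1/2$. Let $\Lambda_0[s,t]$ be $\Lambda(W;[s,t],1)$ with the supremum restricted to $\theta\ge\theta_0>0$. It is continuous and nondecreasing in $t$, is subadditive over intervals, and depends only on the increments of $W$ on $[s,t]$.

Let $t_i$ be the first time at which $\Lambda_0[0,t]=ic_0$. If $t_{i+1}\le1$, then $\Lambda_0[t_i,t_i+1]\ge c_0$. The strong Markov property gives $\mathbb P(t_i\le1)\le2^{-i}$. Let $\theta_0\to0$. $\square$

Put $\omega(h)=\sqrt{h\log(e/h)}$ and fix $\Omega\ge1$. We call the prices *regular* if:

- **(R1)** $\Lambda(a_v-a_{v'};I,2K)\le\gamma/(32Km^2)$ for every block $I$ and all $v\ne v'$;
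- **(R2)** $|a_v(t)-a_v(s)|\le\Omega\,\omega(|t-s|)$ for every $v$ and all $s,t$ in the same window.

**Lemma 2 (Choice of the blocks)** *Let $0<\sigma\le1$, $0<\beta\le1/2$ and $\mathcal L=\log(mT/(\sigma\beta))$. For $C$ large enough, the choices*

$$D=\lceil Cm^4\sigma^{-2}\mathcal L^2\rceil,\qquad\Omega=CmT/\beta\tag{5}$$

*make the prices regular with probability at least $1-2\beta/5$.*

*Proof.* Rescale a block to $[0,1]$, and rescale the increments of $a_v-a_{v'}$ to a standard Brownian motion. The slope $2K$ becomes $K\sqrt{2/D}/\sigma\le1$. So $\Lambda(a_v-a_{v'};I,2K)$ is at most $(\sigma\sqrt{2D})^{-1}$ times a copy of the variable in Theorem 1. Hence (R1) fails with probability at most

$$DTm^2\,2^{-\gamma\sigma\sqrt{2D}/(32Km^2c_0)}\le\beta/5 .$$

On each window, the best constant in (R2) for a standard Brownian motion has finite mean, by Lévy's modulus of continuity and Fernique's theorem. Markov's inequality and a union bound show that (R2) fails with probability at most $\beta/5$. $\square$

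### 4.2 The penalized problem

Set

$$A=KmD^2,\qquad\Theta=2K+32A/\gamma .$$

A set $\mathcal C$ of windows is *admissible* if $|a_v-a_{v'}|\ge\Theta$ throughout every other window, for all $v\ne v'$. The set of all windows is admissible, and it suffices for a finite horizon. Smaller sets will be needed when $T$ grows.

Fix an admissible set $\mathcal C$. Collect the vectors $P_Iu$, for the blocks of its windows, into

$$Pu\in[0,1]^N,\qquad N=mD|\mathcal C| .$$

For $z\in[0,1]^N$ define

$$J_z(u)=J(u)-A|Pu-z|^2,\qquad F(z)=\max_uJ_z(u).$$

With $z^*=Pu^*$, we have

$$V-A|z-z^*|^2\le F(z)\le V.\tag{6}$$

So it is enough to maximize $F$. We first show that $F(z)$ can be computed by a local method.

Define a norm by $\|d\|^2=\sum_I\kappa_Id_I^2$, where $\kappa_I=K\gamma^j$ if $j\in\mathcal C$ and $\kappa_I=2A\gamma^j$ otherwise. The right side of (1) is at most $\|d\|^2+A|Pd|^2$. Moreover $A|Pd|^2\le mD^2\|d\|^2$.

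Given $u$ and $z$, take $\varphi$ from Lemma 1. On each block $I$, define the *switching function*

$$\psi=a+\varphi-\mathbf 1_{\{j\in\mathcal C\}}\,2A\gamma^{-j/2}(P_Iu-z_I).$$

Expanding the square in $J_z$ gives

$$-3mD^2\|d\|^2\ \le\ J_z(u+d)-J_z(u)-\int_0^T\gamma^t\psi\cdot d\,dt\ \le\ \|d\|^2.\tag{7}$$

Let $\bar u$ be an ordinary control that selects a largest component of $\psi$ at each time. The *deficit* of a relaxed control $w$ is

$$E(w)=\int_0^T\gamma^t\,\psi\cdot(\bar u-w)\,dt\ \ge0 .$$

**Theorem 2 (Absence of false optima)** *Suppose that (R1) holds and that $\mathcal C$ is admissible. Then for every $z$ and all relaxed controls $u,w$,*

$$E(w)\ge4\|w-\bar u\|^2,\qquad F(z)-J_z(u)\le\tfrac32E(u).$$

*Proof.* Put $d=w-\bar u$. Let $\mu(t)$ be the difference between the two largest components of $\psi(t)$. Then $\psi\cdot(\bar u-w)\ge\mu|d|_1/2$, and $|d|_1/2\le1$.

Consider a block $I$ with $j\in\mathcal C$. The penalty term in $\psi$ is constant on $I$, so $\psi_v-\psi_{v'}$ is the sum of $a_v-a_{v'}$ and a $2K$-Lipschitz function. Summing (R1) over the pairs gives

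$$|\{t\in I:\mu(t)\le\theta\}|\le\frac{\gamma\theta}{64K}.$$

With $\theta=16Kd_I/\gamma$, the contribution of $I$ to $E(w)$ is at least

$$\gamma^{j+1}\theta\Big(\frac{d_I}2-\frac{\gamma\theta}{64K}\Big)=4K\gamma^jd_I^2 .$$

If $j\notin\mathcal C$, then $\mu\ge\Theta-2K=32A/\gamma$ on $I$. As $d_I\le2$, the contribution is at least $16A\gamma^jd_I\ge8A\gamma^jd_I^2$. This proves the first inequality.

By the triangle inequality, all relaxed controls $w,w'$ then satisfy

$$\|w-w'\|^2\le\tfrac12\big(E(w)+E(w')\big).\tag{8}$$

The upper bound in (7) now gives, for every $w$,

$$J_z(w)-J_z(u)\le E(u)-E(w)+\tfrac12\big(E(u)+E(w)\big)\le\tfrac32E(u).\qquad\square$$

Confining the nonconvexity to a few variables, and searching over these only, is a classical idea in quadratic programming [16]. Here the functional $J_z$ need not be concave in any direction. The roughness of the prices takes the place of concavity.

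### 4.3 Isolation of the optimum

A random linear term tends to isolate the optimum of a problem. See [6] for discrete optimization and [8] for generic quadratic growth in finite dimension. We need a quantitative version for the averages $P_Iu$.

**Theorem 3 (Quadratic growth)** *There is a random variable $\Gamma$, with $\mathbb E\,\Gamma\le CmDT/\sqrt\sigma$, such that almost surely every relaxed control $u$ satisfies*

$$\sum_I|P_I(u-u^*)|_1\le\Gamma\sqrt{V-J(u)} .$$

*The sum is over all blocks.*

*Proof.* We begin with one variable. Suppose that $J(u)=\Phi(u)+\xi X(u)$, where $\Phi$ is fixed, $X$ takes its values in an interval of length $\rho$, and $\xi$ has a density bounded by $p_0$.

The function $V(\xi)$ is convex, and its second derivative is a measure $\nu$ of mass at most $\rho$. Put

$$\mathcal M(\xi)=\sup_{s>0}\ \nu([\xi-s,\xi+s])/s .$$

The Hardy–Littlewood inequality gives $\mathbb P(\mathcal M>y)\le Cp_0\rho/y$. Hence $\mathbb E\sqrt{\mathcal M}\le C\sqrt{p_0\rho}$.

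Where $\mathcal M$ is finite, $V$ is differentiable, and for all real $s$,

$$J(u)+sX(u)\le V(\xi+s)\le V(\xi)+sV'(\xi)+\tfrac12\mathcal Ms^2 .$$

Optimizing over $s$ gives $|X(u)-V'(\xi)|^2\le2\mathcal M\,(V-J(u))$. In particular $X(u^*)=V'(\xi)$, so

$$|X(u)-X(u^*)|\le\sqrt{2\mathcal M}\,\sqrt{V-J(u)}.\tag{9}$$

Now fix a block $I$ and a control $v$. Let $\chi\ge0$ be a nonzero Lipschitz function vanishing outside the interior of $I$. The Gaussian variable

$$\xi_0=\sigma\|\chi'\|_2^{-2}\int\chi'\,dB_v$$

has standard deviation $\sigma/\|\chi'\|_2$. It is uncorrelated with the process $a_v-\xi_0\chi$ and with the other prices, hence independent of them. Condition on these processes. The one-variable argument applies with

$$\xi=\gamma^{j/2}\xi_0,\qquad X(u)=\gamma^{-j/2}\int\gamma^t\chi\,u_v\,dt,\qquad p_0\rho\le\|\chi\|_1\|\chi'\|_2/\sigma .$$

It remains to decompose the indicator of $I$ into such functions. Put $\delta_k=2^{-k}|I|$ and $\tau_0=0$. For $k\ge1$ put

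$$\tau_k(t)=\min\big(1,\operatorname{dist}(t,\mathbb R\setminus I)/\delta_k\big),\qquad\chi_k=\tau_k-\tau_{k-1}.$$

Then $\chi_k\ge0$ and $\sum_k\chi_k=\mathbf 1_I$ almost everywhere. Also $\|\chi_k\|_1\le4\delta_k$ and $\|\chi_k'\|_2\le2\delta_k^{-1/2}$. The corresponding variables therefore satisfy

$$\mathbb E\sqrt{\mathcal M_{I,v,k}}\le C\,2^{-k/4}\sigma^{-1/2}.$$

Sum (9) over $I,v,k$, and take $\Gamma=\sum_{I,v,k}\sqrt{2\mathcal M_{I,v,k}}$. $\square$

## 5 THE FINITE-DIFFERENCES ALGORITHM WITH LOCAL REFINEMENT

The algorithm uses the values (5) of $D$ and $\Omega$. We analyse its three steps for regular prices. The symbol $\Pi$ denotes any quantity bounded by $C$ times a fixed polynomial in $m,D,\Omega,T$.

### 5.1 Estimating the switching function

Divide the blocks into *slots* of equal length $h$. Let $u$ be a relaxed control that is constant on each slot. For a slot $\Delta$, let $u^{\Delta,v}$ play $v$ on $\Delta$ and agree with $u$ elsewhere.

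By (3) and (R2), one episode gives a number $\hat J(u^{\Delta,v})$ within $\gamma^Th^2$ of $J(u^{\Delta,v})$. The number of switches in this episode is polynomial in $\Pi$, $\gamma^{-T}$ and $1/h$. For $t\in\Delta$, form the Finite Difference

$$\hat q_v(t)=\frac{\hat J(u^{\Delta,v})-\hat J(u^{\Delta,1})}{\int_\Delta\gamma^s\,ds}.\tag{10}$$

For $d=u^{\Delta,v}-u$, the right side of (1) is at most $8A\gamma^jh^2$. The denominator in (10) is at least $\gamma^{j+1}h$. Hence there is a number $c_\Delta$, independent of $v$, such that for all $t\in\Delta$,

$$|\hat q_v(t)-a_v(t)-\varphi_v(t)-c_\Delta|\le\eta,\qquad\eta=(8A/\gamma+K+1)h+\Omega\,\omega(h).\tag{11}$$

The whole estimate takes $mT/h$ episodes.

The algorithm first computes (10) once, at a constant control and with $\eta\le1$. This determines every difference $a_v-a_{v'}$ within $2K+2$. It puts a window in $\mathcal C$ if

$$|\hat q_v-\hat q_{v'}|<\Theta+2K+2$$

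somewhere in that window, for some $v\neq v'$. This set is admissible. Moreover, each of its windows contains a time at which

$$|a_v-a_{v'}|<\Theta+4K+4\quad\text{for some }v\ne v'.\tag{12}$$

### 5.2 Evaluating the penalized value

To evaluate $F(z)$, start from a constant control and repeat the following step.

1. Compute (10) and add the known penalty term of $\psi$. Call the result $\hat\psi$.
2. Let $\hat u$ select a largest component of $\hat\psi$ on each slot.
3. Replace $u$ by $u+s(\hat u-u)$, where $s=1/(3mD^2)$.

This is the conditional gradient method. Its fast convergence under a growth condition on the switching function goes back to Dunn [9].

**Lemma 3 (Cost of one evaluation)** *Suppose that the prices are regular, and let $0<g\le1/2$. With $\Pi g^{-1}\log^2(1/g)$ episodes one obtains a number $\hat F(z)$ and an ordinary control $\tilde u_z$, whose reinforcement has been observed, such that*

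$$|\hat F(z)-F(z)|\le g,\qquad J(\tilde u_z)\ge\hat F(z).$$

*Proof.* We have $\hat\psi\cdot(\bar u-\hat u)\le0$, and the components of $\bar u-\hat u$ sum to zero. By (11), Cauchy–Schwarz and Theorem 2,

$$E(\hat u)\le\eta\int_0^T\gamma^t|\bar u-\hat u|_1\,dt\le\eta\sqrt{DT}\,\|\bar u-\hat u\|\le\tfrac12\eta\sqrt{DT\,E(\hat u)} .$$

Thus $E(\hat u)\le DT\eta^2/4$.

By (7) and (8), one step increases $J_z$ by at least

$$s\big(E(u)-E(\hat u)\big)-\tfrac32mD^2s^2\big(E(u)+E(\hat u)\big)=\tfrac s2E(u)-\tfrac{3s}2E(\hat u).$$

Let $G_i$ be the value of $F(z)-J_z(u)$ after $i$ steps. Theorem 2 gives $G_{i+1}\le(1-s/3)G_i+\frac38sDT\eta^2$, and therefore

$$G_i\le(1-s/3)^iG_0+\tfrac98DT\eta^2 .$$

Here $G_0\le\Pi$, because $|a_v|\le\Omega T$ and the penalty is at most $AN$.

As $\eta\le\Pi\,\omega(h)$, we can choose $h$ with $1/h\le\Pi g^{-1}\log(1/g)$, $\frac98DT\eta^2\le g/4$ and $h^2\le g/2$. After $\Pi\log(1/g)$ steps, $G_i\le g/2$.

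Finally, play an ordinary control $\tilde u_z$ with $|J(\tilde u_z)-J(u)|\le h^2$, and set $\hat F(z)=J(\tilde u_z)-A|Pu-z|^2$. $\square$

### 5.3 Local refinement

The outer loop is a branch-and-bound search on dyadic cells, of the kind analysed in [3, 13]. Put $g_k=AN4^{-k-1}$. At level $0$, the only active cell is $[0,1]^N$. At level $k$, proceed as follows.

1. Evaluate $\hat F$ at the centre of each active cell, with accuracy $\min(g_k,1/2)$.
2. If $2g_k\le\varepsilon$, take the centre $z$ with the largest $\hat F$, and return $\tilde u_z$ and $J(\tilde u_z)$.
3. Otherwise keep the cells whose value is at least $\max\hat F-3g_k$. Divide each of them into $2^N$ active cells of level $k+1$.

**Theorem 4 (Dimension-free convergence of the algorithm)** *Assume (H). Let $0<\sigma\le1$ and $0<\beta,\varepsilon\le1/2$. The learner is given only $L,M,\gamma,T,m,\sigma,\beta,\varepsilon$. In each of the following cases, with probability at least $1-\beta$ over the prices, it returns an $\varepsilon$-optimal control and a number within $\varepsilon$ of $V$, after the stated number of episodes.*

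*(i) If $T$ is finite, the number of episodes is at most*

$$\exp\Big(Cm^5\sigma^{-2}\log^3\frac m{\sigma\beta}\Big)\ \frac1\varepsilon\log^2\frac1\varepsilon ,$$

*where $C$ depends only on $L,M,\gamma,T$. The same event works for every $\varepsilon$.*

*(ii) If $T=\infty$ and $\lambda>2L$, the number of episodes is at most $\varepsilon^{-1-o(1)}$ as $\varepsilon\to0$, and each lasts $O(\log(1/\varepsilon))$. These bounds depend only on $L,M,\gamma,m,\sigma,\beta,\varepsilon$.*

*In both cases the arithmetic work per episode is polynomial in $1/\varepsilon$, with an absolute exponent, and is independent of $n$.*

*Proof.* Let $T$ be finite and the prices regular.

*Correctness.* Suppose that an active cell of level $k$ contains $z^*$. By (6), its centre satisfies $F\ge V-g_k$, so $\hat F\ge V-2g_k$ there. Every computed value is at most $V+g_k$. Hence this cell is kept.

By induction, $z^*$ lies in an active cell at every level, and $\max\hat F\ge V-2g_k$. By Lemma 3, the returned control satisfies $V-\varepsilon\le J(\tilde u_z)\le V$.

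*Number of cells.* The centre $z$ of a kept cell satisfies $F(z)\ge V-6g_k$. So some relaxed control $u$ satisfies

$$V-J(u)+A|Pu-z|^2\le6g_k .$$

By Theorem 3,

$$|z-z^*|\le\sqrt{6g_k}\,\big(A^{-1/2}+\Gamma\big)=2^{-k-1}\sqrt{6N}\,\big(1+\Gamma\sqrt A\big).$$

The centres lie on a lattice of step $2^{-k}$. Thus, at every level, the number of active cells is at most

$$Z=2^N\Big(1+\sqrt{6N}\,\big(1+\Gamma\sqrt A\big)\Big)^N .$$

The numbers $g_k$ decrease geometrically, and the last exceeds $\varepsilon/8$. By Lemma 3, the total number of episodes is at most $\Pi Z\varepsilon^{-1}\log^2(1/\varepsilon)$.

By Lemma 2 and Markov's inequality, with probability at least $1-3\beta/5$ the prices are regular and $\Gamma\le CmDT/(\beta\sqrt\sigma)$. On this event, the number of episodes is at most

$$\exp\big(CmD|\mathcal C|\mathcal L\big)\,\varepsilon^{-1}\log^2(1/\varepsilon).\tag{13}$$

Since $|\mathcal C|\le T$, this proves (i).

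*Infinite horizon.* We now use $T$ for a truncation time, and take $R=0$. Choose the least positive integer $T$ such that

$$\mathbb E\int_T^\infty\gamma^t\big(M+\max_v|a_v(t)|\big)dt\le\beta\varepsilon/20 .$$

Then $T=O(\log(1/\varepsilon))$ and $\gamma^{-T}\le\varepsilon^{-1-o(1)}$. With probability at least $1-\beta/5$, truncation changes the reinforcement of every control by at most $\varepsilon/4$. It is then enough to solve the truncated problem within $\varepsilon/2$, and to continue the control arbitrarily after time $T$.

Because $\lambda>2L$, the constants $C,K$ do not depend on $T$. For fixed $m,\sigma,\beta$ we therefore have

$$\mathcal L=O(\log T),\qquad D=O(\log^2T),\qquad\Theta=O(\log^4T).$$

Let $w=a_v-a_{v'}$. If (12) holds for this pair in a window $j\ge1$, then

$$|w(j)|\le\Theta+4K+4+\max_{[j,j+1]}|w-w(j)| .$$

The maximum is independent of $w(j)$ and has mean $O(\sigma)$. The density of $w(j)$ is at most $1/(\sigma\sqrt j)$. So this event has probability at most $C\Theta/(\sigma\sqrt j)$.

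Sum over the pairs and the windows, and apply Markov's inequality. With probability at least $1-\beta/5$, only $O(\sqrt T\log^4T)$ windows satisfy (12). The first factor of (13) is then

$$\exp\big(O(\sqrt T\log^7T)\big)=\varepsilon^{-o(1)} .$$

The failure probabilities add up to at most $\beta$, which proves (ii).

The arithmetic consists of the explicit updates above and of listing the switching times. This gives the last assertion. $\square$

**Remark:** Correctness uses only the regularity of the prices, and this event does not depend on $f,r,R,x_0$. The last level has at most $(2AN/\varepsilon)^{N/2}$ cells. So for a finite horizon, a single regular price path makes *all* problems satisfying (H), from *all* initial states, solvable with a number of episodes polynomial in $1/\varepsilon$. The exponent then depends on $\sigma$, but still not on $n$.

## 6 LOWER BOUNDS

In this section $m=2$, $T=1$, $r=0$ and $x_0=0$. The learner may be randomized, may know $f$ and the prices, and may observe whole trajectories. We say that it *succeeds with $k$ episodes* if it uses at most $k$ episodes and returns an $\varepsilon$-optimal control with probability at least $2/3$.

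**Theorem 5 (Necessity of the hypotheses)**

*(a) Let $\sigma\ge0$. If a learner succeeds with $k$ episodes on every problem in dimension $n$ satisfying (H) with $L=1$ and $M=8$, then*

$$k+1\ge\frac12\Big(\frac c{n^3(\varepsilon+\sigma)}\Big)^{n/2},$$

*where $c>0$ depends only on $\gamma$.*

*(b) Fix $n$ and $\sigma>0$, and remove from (H) the assumption on $D_xR$. If a learner succeeds with $k$ episodes on this larger class, then $k\ge c'\varepsilon^{-n/5}$ for all small $\varepsilon$, where $c'>0$ depends only on $n$ and $\gamma$.*

With $\sigma=0$, part (a) shows that the explosion is real for unperturbed problems. Taking instead $\varepsilon=\sigma$ small, and $n$ a small multiple of $\sigma^{-1/3}$, shows that any dimension-free constant in Theorem 4(i) must be exponential in $\sigma^{-1/3}$ at least.

*Proof.* In both parts $f(t,x,1)=0$, and $f(t,x,2)=\vartheta(t)$ does not depend on $x$.

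(a) Let the component $\vartheta_i$ be the tent function of slopes $\pm1$ on $[(i-1)/n,i/n]$. The reachable endpoints form the cube $[0,1/(4n^2)]^n$.

Define $\rho$ by $\gamma\rho^2=2\varepsilon+6\sigma$. We may assume that $\rho\le1$, since otherwise the claim is trivial for small $c$. By comparing volumes, the cube contains a $2\rho$-separated set $\mathcal Y$ with

$$|\mathcal Y|\ge\Big(\frac c{n^3(\varepsilon+\sigma)}\Big)^{n/2}.$$

Choose $y$ uniformly in $\mathcal Y$, independently of the prices, and put

$$R(x)=\rho^{-2}\big(\rho^2-|x-y|^2\big)_+^2 .$$

Assumption (H) holds.

With probability at least $5/6$, we have $\int_0^1|a_1-a_2|\le6\sigma$. In that case every control ending where $R=0$ loses at least $2\varepsilon$ against a control ending at $y$.

Until an endpoint falls in $\{R>0\}$, the learner behaves as it does when $R\equiv0$. That run produces at most $k+1$ endpoints, counting the returned control, and they are independent of $y$. The sets $\{R>0\}$ for different $y$ are disjoint. Hence the success probability, averaged over $y$, is at most $1/6+(k+1)/|\mathcal Y|$. This proves (a).

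(b) Take $\vartheta(t)=n^{-2}(1,t,\dots,t^{n-1})$ and $\rho=\varepsilon^{4/5}$. Choose $y$ uniformly in $[0,\rho]^n$, and put

$$R(x)=\big(3\varepsilon/\gamma-\operatorname{dist}(x,\,y+\rho\mathbb Z^n)\big)_+ .$$

Almost surely, $a_1-a_2$ is Hölder continuous of order $2/5$ and has $n$ distinct zeros $t_1,\dots,t_n$ in $(0,1)$.

Start from the control that always selects the larger price. Replace it on each interval $[t_i,t_i+\varepsilon^{3/4}]$ by an arbitrary constant mixture. The loss in price is $O(\varepsilon^{21/20})$. The endpoints fill a parallelepiped with edges $\varepsilon^{3/4}(\vartheta(t_i)+o(1))$. By the Vandermonde determinant, this parallelepiped contains an axis-parallel cube of side $\rho$ when $\varepsilon$ is small. It then contains a point of $y+\rho\mathbb Z^n$, whatever $y$ is.

Thus, for small $\varepsilon$ and with probability at least $5/6$, every control ending where $R=0$ loses at least $2\varepsilon$. An endpoint independent of $y$ lies in $\{R>0\}$ with probability $O((\varepsilon/\rho)^n)$. Comparing with the run for $R\equiv0$, as in (a), bounds the average success probability by $1/6+O((k+1)\varepsilon^{n/5})$. $\square$

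## 7 CONCLUSION

For smooth deterministic problems with finitely many controls, a Brownian perturbation of any fixed positive amplitude removes the state dimension from the cost of finding a global optimum at a given initial state. This holds for finite horizons, and for infinite horizons when $\lambda>2L$. The local refinement suggested in [12] achieves it, once the grid is placed on time averages of the control.

The result concerns the perturbed problem, and Theorem 5 shows that no such bound holds for all unperturbed ones. The constant is very large when $\sigma$ is small. Up to logarithmic factors, the logarithm of the best possible constant lies between $\sigma^{-1/3}$ and $\sigma^{-2}$, and closing this gap is an open question. We have not treated exit times that depend on the state, or perturbations that are smooth or independent of time. Feedback control of stochastic dynamics also remains open.
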